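# SELECTION OF REGULAR MAXIMAL FLOWS FOR ROUGH SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\operatorname{div}v=F$, $|v|\le g$, which is dual to the Cheeger problem and to total variation denoising. On the $d$-dimensional torus, let $F\in L^p$ with $p\ge2$, and let $g\in W^{1,p}$ lie between two positive constants. We show that if the system is solvable, then in every dimension it has a solution with half a derivative in $L^q$, in the Nikolskii sense, for all $q<4$. If moreover $d\le7$ and $p>d$, this solution is Hölder continuous with exponent $(p-d)/(2p-d+1)$, which is $1/2$ for $p=\infty$. None of the numbers $1/2$, $4$, $7$ and $(p-d)/(2p-d+1)$ can be increased. As a consequence, for $d\le7$, the Cheeger problem with a bounded source and a Lipschitz capacity on a convex or $C^{1,1}$ domain has a maximal flow of class $C^{0,1/2}$ up to the boundary. For $d\le7$ and bounded data, the Rudin-Osher-Fatemi problem on a cube has a dual solution of the same class.

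**Mathematics Subject Classification.** 49Q20, 49N60, 35J93, 35B65.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz open set, and let $f\in L^\infty(\Omega)$ and $g\in C^0(\overline\Omega)$ be bounded from below by a constant $c>0$. Writing $P_g(A):=\int_{\partial^*A}g\,\mathrm d\mathcal H^{d-1}$, consider the Cheeger constant

$$h(\Omega):=\min\Big\{\frac{P_g(A)}{\int_Af}\ :\ A\subset\Omega\text{ of finite perimeter},\ |A|>0\Big\}.\tag{1.1}$$

The minimizers are the Cheeger sets. By the maximal flow-minimum cut theorem of Strang [30] (see also [23,26]),

$$h(\Omega)=\max\big\{\lambda\ :\ \operatorname{div}v=\lambda f\text{ and }|v|\le g\text{ for some }v\in L^\infty(\Omega,\mathbb R^d)\big\},\tag{1.2}$$

and an optimal $v$ is called a maximal flow. In their work on the computation of Cheeger sets, Carlier, Comte and Peyré [12] point out that a maximal flow should fill the boundary of every Cheeger set to capacity. They state this only formally, since duality provides no more than a bounded measurable field.

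Maximal flows are far from unique, and one cannot expect all of them to be regular. The question is how regular a well chosen one can be. We address it for the general system

$$\operatorname{div}v=F,\qquad|v|\le g,\tag{1.3}$$

whose solutions we call flows. The difficulty is that both conditions must be kept exactly. Mollification changes $F$, and in the critical case (1.2) there is no spare capacity with which to correct the error.

Our main result, Theorem 3.1, concerns the torus, with $F\in L^p$, $g\in W^{1,p}\cap L^\infty$, $g\ge c$ and $p\ge2$. If (1.3) is solvable, then in every dimension it has a solution such that

$$\|v(\cdot+y)-v\|_{L^q}\le C_q|y|^{1/2}\qquad\text{for all }q<4.\tag{1.4}$$

If in addition $d\le7$ and $p>d$, the same solution is Hölder continuous with exponent

$$\gamma:=\frac{p-d}{2p-d+1}\qquad(\gamma:=1/2\text{ if }p=\infty).\tag{1.5}$$

Both statements are optimal, except that at $q=4$ we lose a logarithm and do not know whether this loss is necessary. For the Cheeger problem they hold up to the boundary, with $p=\infty$, provided $g$ is Lipschitz and $\Omega$ satisfies an exterior ball condition.

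To our knowledge, neither continuity nor fractional differentiability of some flow had been established for general data. The usual substitute is the pairing of Anzellotti [3]. Chambolle, Goldman and Novaga [13] relate the Lebesgue points of a flow to the regular points of the cuts that it saturates. Constructions are available for planar convex sets, see Alter, Caselles and Chambolle [1] and Bouchitté and Phan [10]. In two dimensions and for smooth data, (1.3) is a Hamilton-Jacobi inequality for a stream function, and regular subsolutions of such inequalities were built by Fathi and Siconolfi [17] and Bernard [8]. For divergence-free calibrations on manifolds, continuity is raised as a question by Backus [4], and it can fail for $d\ge8$, see Liu [24]. Finally, for $1<r<\infty$, Cianchi and Maz'ya [15] proved that the flux of the $r$-Laplacian lies in $W^{1,2}$ when the source lies in $L^2$. Estimate (1.4) is what remains of their theorem at $r=1$.

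Following Giusti [20], we obtain flows from the normals to graphs of prescribed mean curvature. These graphs may become arbitrarily steep, so we need estimates of the normal that do not involve the slope. For (1.4), we slice the vertical translates of the graph by random planes and apply a div-curl identity in each plane. This uses no regularity theory for minimal surfaces. For (1.5), we find the exact regularity of one translate and then use the fact that two translates do not cross.

Section 2 describes two settings in which the question arises. The main theorem is stated in Section 3 and reduced there to two estimates, which are proved in Section 4. Section 5 contains the applications, and Section 6 the examples that show optimality.

## 2. Motivations

### 2.1. Minimum cuts and landslides

Suppose that $v$ is a maximal flow which extends to a continuous field with bounded divergence near $\overline\Omega$. For $A\subset\Omega$ of finite perimeter, with outer normal $n_A$, the Gauss-Green formula gives

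$$P_g(A)-h(\Omega)\int_Af=\int_{\partial^*A}(g-v\cdot n_A)\,\mathrm d\mathcal H^{d-1}.\tag{2.1}$$

The integrand is nonnegative. Hence a set $A$ of positive measure is a Cheeger set if and only if $v=g\,n_A$ on $\partial^*A$. A single continuous field thus describes all the Cheeger sets, including the maximal one computed in [12]. In the antiplane landslide model recalled there, $g$ is the yield limit and $-v$ is an admissible shear stress at the limit load. The question is then whether the limit load can be carried by a continuous stress.

### 2.2. Total variation denoising

Let $Q=(0,1)^d$, $u_0\in L^2(Q)$ and $\lambda>0$. The problem of Rudin, Osher and Fatemi [27] is

$$\min_u\Big\{|Du|(Q)+\frac1{2\lambda}\int_Q(u-u_0)^2\Big\}.\tag{2.2}$$

If $u$ is its solution, the solutions of the dual problem are the fields $z$ such that

$$|z|\le1,\qquad\lambda\operatorname{div}z=u-u_0\text{ in }Q,\qquad z\cdot n=0\text{ on }\partial Q.\tag{2.3}$$

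Such fields exist, and $\|u\|_{L^p}\le\|u_0\|_{L^p}$ for every $p$, see [2].

Regularity of some dual solution is a standard hypothesis in the error analysis of (2.2). Chambolle and Pock [14] assume Lipschitz continuity, while Bartels and Kaltenbach [5] assume Sobolev regularity. Bartels, Tovey and Wassmer [6] found bounded data for which no dual solution is Hölder continuous with an exponent above $1/2$. We shall see that, for bounded data and $d\le7$, the exponent $1/2$ is always attained. We shall also see that bounded data need not have any dual solution of bounded variation.

## 3. Selection of a regular flow

Set $\mathbb T^d:=\mathbb R^d/\mathbb Z^d$ and $\delta_yw:=w(\cdot+y)-w$.

**Theorem 3.1.** *Let $d\ge2$ and $2\le p\le\infty$. Let $F\in L^p(\mathbb T^d)$ and $g\in W^{1,p}(\mathbb T^d)\cap L^\infty(\mathbb T^d)$ with $g\ge c>0$. If (1.3) has a solution on $\mathbb T^d$, then it has a solution $v$ with the following properties.*

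*(i) For $0<|y|\le1/2$ and $1\le q<4$,*
$$\|\delta_yv\|_{L^q}\le C_q|y|^{1/2},\qquad\|\delta_yv\|_{L^4}\le C|y|^{1/2}\big|\log|y|\big|^{1/4}.$$

*(ii) If $d\le7$ and $p>d$, then $\|v\|_{C^{0,\gamma}}\le C$, with $\gamma$ given by (1.5).*

*The constants depend only on $d$, $p$, $q$, $c$ and on bounds for the norms of $F$ and $g$.*

For a smooth function $u$ with graph $\Sigma\subset\mathbb R^{d+1}$, we write

$$\theta:=\frac1{\sqrt{1+|\nabla u|^2}},\qquad z:=\theta\nabla u,\qquad N:=(-z,\theta),\qquad H:=\operatorname{div}z.\tag{3.1}$$

We regard $N$ as a function of $(x,t)\in\mathbb R^{d+1}$ that does not depend on $t$. It is then the upward unit normal to all the vertical translates of $\Sigma$. The range of $DN$ lies in $N^\perp$. The restriction $S$ of $DN$ to $N^\perp$ is the shape operator, which is symmetric with trace $-H$.

The next lemma is of classical type (compare [20]).

**Lemma 3.2.** *Let $g$ be a smooth function and $w$ a smooth vector field on $\mathbb T^d$, with $|w|<g$. Then there is $u\in C^\infty(\mathbb T^d)$ such that $\operatorname{div}(gz)=\operatorname{div}w$.*

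*Proof.* We apply the continuity method to $\operatorname{div}(gz)=s\operatorname{div}w$, $0\le s\le1$, among functions of zero mean. The linearized operator is elliptic and in divergence form, hence invertible on these functions. By the De Giorgi-Nash and Schauder estimates, it suffices to bound $\nabla u$ uniformly in $s$.

Test the equation with $(u-k)_+$ and use $z\cdot\nabla u\ge|\nabla u|-1$. This gives
$$\min(g-|w|)\int_{\{u>k\}}|\nabla u|\le\|g\|_\infty|\{u>k\}|.$$
For $k$ above a median of $u$, the Sobolev-Poincaré inequality then shows that $Y(k):=\int(u-k)_+$ satisfies
$$Y\le C|\{u>k\}|^{1+1/d}=C(-Y')^{1+1/d}.$$
Thus $Y$ vanishes at a bounded distance from the median. The same argument applies to $-u$, so the oscillation of $u$ is bounded.

The equation reads $H=(s\operatorname{div}w-\nabla g\cdot z)/g$, a smooth function of $(x,N)$. Let $T:=e_{d+1}-\theta N$. Its horizontal component is $\theta z$, and $\partial_TN=\nabla_\Sigma\theta$. The Jacobi identity therefore gives
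$$\Delta_\Sigma\theta=-|S|^2\theta-\partial_TH\le C(\theta+|\nabla_\Sigma\theta|).$$
Moreover $\Delta_\Sigma u=H\theta$ and $|\nabla_\Sigma u|^2=1-\theta^2$. At a minimum point of $\log\theta-Lu$, with $L>0$, we have $\nabla_\Sigma\log\theta=L\nabla_\Sigma u$, whence
$$0\le\Delta_\Sigma(\log\theta-Lu)\le C(1+L)-L^2(1-\theta^2).$$
For $L$ large this forces $\theta\ge1/2$ at that point. Hence $\theta\ge\frac12e^{-L\operatorname{osc}u}$ everywhere. $\square$

*Proof of Theorem 3.1.* Let $v_0$ solve (1.3) and let $\varrho_k$ be standard mollifiers. Lemma 3.2 applies to $w_k:=v_0*\varrho_k$ and $g_k:=g*\varrho_k+1/k$. It gives smooth functions $u_k$ whose fields $z_k$ satisfy $|z_k|<1$ and

$$H_k=\frac{F*\varrho_k-\nabla g_k\cdot z_k}{g_k},\qquad\|H_k\|_{L^p}\le\frac{\|F\|_{L^p}+\|\nabla g\|_{L^p}}c.\tag{3.2}$$

A subsequence of $(z_k)$ converges weakly $\star$ to some $z$. Since $g_k\to g$ in $L^2$, the field $v:=gz$ solves (1.3).

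By Proposition 4.2 below and lower semicontinuity,
$$\|\delta_yz\|_{L^q}^q\le\frac C{4-q}|y|^{q/2}\qquad(7/2\le q<4).$$
Smaller values of $q$ follow by Hölder's inequality. Since $|\delta_yz|\le2$, the choice $4-q=1/|\log|y||$ for small $y$ gives the $L^4$ estimate for $z$. Finally $\|\delta_yg\|_{L^4}^2\le2\|g\|_\infty\|\nabla g\|_{L^2}|y|$, and (i) follows.

Under the hypotheses of (ii), Proposition 4.4 bounds $z_k$, and hence $z$, in $C^{0,\gamma}$. As $\gamma\le1-d/p$, Morrey's inequality does the same for $g$. $\square$

## 4. Estimates for the normal to a graph

### 4.1. Square integrable curvature in any dimension

We begin with an inequality for circle-valued maps. Its proof uses the entropies of DeSimone, Müller, Kohn and Otto [16], and adapts the interaction method of Golse and Perthame [22] and Ghiraldin and Lamy [18]. Power kernels were used in that method by Lorent and Peng [25]. For the eikonal equation, the method yields one third of a derivative. Here all entropy productions are multiples of a single function, and the resulting cancellation yields one half.

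**Lemma 4.1.** *Let $e,e'\in\mathbb R^n$ be orthonormal, let $m\in W^{1,1}(\mathbb T^n,\mathbb S^1)$, and set $\kappa:=\partial_em_1+\partial_{e'}m_2$. For $7/2\le q\le4$ and $s\in\mathbb R$,*
$$\|\delta_{se}m\|_{L^q}^2\le C|s|\,\|\kappa\|_{L^{q/2}},$$
*where $C$ is an absolute constant.*

*Proof.* We may take $s>0$. For $\mathbb R^2$-valued maps, write
$$a\wedge b:=a_1b_2-a_2b_1,\qquad\operatorname{div}a:=\partial_ea_1+\partial_{e'}a_2,\qquad a^t:=a(\cdot+te)-a(\cdot-te).$$
If $a$ and $b$ are smooth, changes of variables and integrations by parts give
$$\frac{\mathrm d}{\mathrm dt}\int\delta_{te}a\wedge\delta_{te}b=\int\partial_ea\wedge b^t=\int\big(b_2^t\operatorname{div}a+a_2\operatorname{div}b^t\big).$$
Consequently

$$\int\delta_{se}a\wedge\delta_{se}b=\int_0^s\!\!\int\big(b_2^t\operatorname{div}a-a_2^t\operatorname{div}b\big)\,\mathrm dx\,\mathrm dt.\tag{4.1}$$

By mollification, (4.1) holds for $a,b\in W^{1,1}\cap L^\infty$.

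Write $m=(\cos\phi,\sin\phi)$ pointwise. For an even integer $j\ge2$, take
$$a=\int_0^\phi\cos(j\alpha)(-\sin\alpha,\cos\alpha)\,\mathrm d\alpha,\qquad b=\int_0^\phi\sin(j\alpha)(-\sin\alpha,\cos\alpha)\,\mathrm d\alpha.$$
These expressions are $2\pi$-periodic in $\phi$, so they are smooth functions of $m$. The chain rule gives $\operatorname{div}a=\kappa\cos j\phi$ and $\operatorname{div}b=\kappa\sin j\phi$.

Let $\omega_t(x)\in(-\pi,\pi]$ be the angle from $m(x)$ to $m(x+te)$. Symmetrizing a double integral, we find
$$\delta_{se}a\wedge\delta_{se}b=\frac12\int_0^{\omega_s}\!\!\int_0^{\omega_s}\sin\big(j(\beta-\alpha)\big)\sin(\beta-\alpha)\,\mathrm d\alpha\,\mathrm d\beta.$$
With $J(r)=\sin jr$, identity (4.1) thus becomes

$$\int\Psi(\omega_s)\,\mathrm dx=\int_0^s\!\!\int\kappa\Big(\int_{\omega_{-t}}^{\omega_t}J(r)\cos(\phi+r)\,\mathrm dr\Big)\mathrm dx\,\mathrm dt,\tag{4.2}$$

where
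$$\Psi(\omega):=\int_0^{|\omega|}(|\omega|-r)J(r)\sin r\,\mathrm dr.$$
By linearity and uniform approximation, (4.2) holds for every continuous, odd, $\pi$-periodic $J$.

We choose $J(r)=\operatorname{sign}(\sin2r)|\sin2r|^{q-3}$. The function $J(r)\sin r$ is positive on $(0,\pi/2)$ and odd with respect to $\pi/2$. So $\Psi$ is nondecreasing on $[0,\pi]$. Since $J(r)\sin r\ge r^{q-2}/C$ on $[0,\pi/4]$, we obtain $\Psi(\omega)\ge|\omega|^q/C$ on $[-\pi,\pi]$. The innermost integral in (4.2) is bounded by $C(|\omega_t|^{q-2}+|\omega_{-t}|^{q-2})$.

Let $I(t):=\int|\omega_t|^q=I(-t)$. Hölder's inequality gives
$$I(s)\le C\|\kappa\|_{L^{q/2}}\int_0^sI(t)^{1-2/q}\,\mathrm dt.$$
Taking the supremum over $[0,s]$, we conclude that $I(s)^{2/q}\le Cs\|\kappa\|_{L^{q/2}}$. $\square$

**Proposition 4.2.** *Let $d\ge2$ and $u\in C^\infty(\mathbb T^d)$. For $7/2\le q<4$ and $y\in\mathbb R^d$,*
$$\|\delta_yN\|_{L^q}^q\le\frac{C(d)}{4-q}\big(|y|\,\|H\|_{L^2}\big)^{q/2}.$$

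*Proof.* We work on $\mathbb T^n$ with $n=d+1$.

*Step 1: the full curvature.* Since $DN$ has its range in $N^\perp$,
$$|S|^2=\operatorname{tr}\big((DN)^2\big)=\sum_{i,j\le d}\partial_iz_j\,\partial_jz_i.$$
Two integrations by parts give the following identity, which is classical for foliations (see [11]):

$$\int|S|^2\,\mathrm dx=\int H^2\,\mathrm dx.\tag{4.3}$$

*Step 2: planar slices.* For an orthonormal pair $(e,e')$ in $\mathbb R^n$, write
$$(N\cdot e,N\cdot e')=\rho\,m,\qquad\rho\ge0,\quad m\in\mathbb S^1.$$
Let $\mathbb E$ be the average over such pairs for the rotation invariant probability. At a fixed point, $\rho\,m$ is distributed as the projection on $\mathbb R^2$ of a uniform point of $\mathbb S^{n-1}$. This law has a bounded density near the origin, so

$$\mathbb E\,\rho^{-r}\le\frac C{2-r}\qquad(1\le r<2).\tag{4.4}$$

In particular $1/\rho\in L^1$ for almost every pair. For such a pair, approximating $m$ by $\rho m/\sqrt{\rho^2+\varepsilon}$ shows that $m\in W^{1,1}$ and that its weak and pointwise derivatives agree. The unit vector $\tau:=-m_2e+m_1e'$ is orthogonal to $N$, and therefore

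$$\kappa=\frac{\tau\cdot DN\,\tau}\rho,\qquad|\kappa|\le\frac{|S|}\rho.\tag{4.5}$$

Note that the derivative of $N$ across the graphs does not appear.

*Step 3: recovering $N$ from its slices.* Fix $e$, and let $\mathbb E'$ be the average over unit vectors $e'\perp e$. Let $N,\tilde N$ be two unit vectors, with slices $m,\tilde m$. We claim that their angles satisfy

$$\angle(N,\tilde N)\le C\,\mathbb E'\angle(m,\tilde m).\tag{4.6}$$

Indeed, for $\xi$ uniform on $\mathbb S^{n-1}$, the numbers $N\cdot\xi$ and $\tilde N\cdot\xi$ have opposite signs with probability $\angle(N,\tilde N)/\pi$. Write $\xi=e\cos\alpha+e'\sin\alpha$. Then $e'$ is uniform, and $\alpha\in(0,\pi)$ is independent of $e'$ and has a bounded density. For almost every $e'$, the signs are opposite for a set of $\alpha$ of length $\angle(m,\tilde m)$. This proves (4.6).

*Step 4: conclusion.* By (4.6), Jensen's inequality, Lemma 4.1 and (4.5), we have for almost every $e$ and all $s$
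$$\|\delta_{se}N\|_{L^q}^q\le C|s|^{q/2}R(e),\qquad R(e):=\mathbb E'\int(|S|/\rho)^{q/2}.$$
By (4.3) and (4.4), the mean of $R$ is at most $C(4-q)^{-1}\|H\|_{L^2}^{q/2}$. Averaging over orthonormal bases, we find a basis of admissible vectors $e$ on which the sum of the values of $R$ is at most $n$ times this bound. It remains to expand $(y,0)$ in that basis and use the triangle inequality. $\square$

### 4.2. Hölder continuity in dimension at most seven

We use the following form of Tamanini's theorem [31], combined with the usual compactness of almost minimizers. Let $0<\sigma<1$, $\eta_k\to0$ and $R_k\to\infty$. Suppose that sets $E_k\subset\mathbb R^{d+1}$ satisfy
$$P(E_k;B)\le P(E';B)+\eta_kr^{d+\sigma}$$
for every ball $B\subset B(0,R_k)$ of radius $r$ and every $E'$ with $E'\triangle E_k\Subset B$. Then a subsequence converges in $L^1_{\rm loc}$ to a local perimeter minimizer $E_\infty$. If $X_k\in\partial E_k$ and $X_k\to X$, then $X\in\partial E_\infty$. If moreover $X\in\partial^*E_\infty$, the normals at $X_k$ converge to the normal at $X$.

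We also need the Bernstein theorem of De Giorgi and Simons (see [21]) for sets that need not be subgraphs of finite functions. We recall the argument.

**Lemma 4.3.** *Let $d\le7$, and let $E\subset\mathbb R^{d+1}$ be a local perimeter minimizer with nonempty boundary. If $E-te_{d+1}\subset E$ for all $t>0$, then $E$ is a half-space.*

*Proof.* By the monotonicity formula, it suffices to treat a tangent cone at infinity. This cone has the same monotonicity, and it is smooth away from the origin because $d+1\le8$. The last component $\theta$ of its outer normal is nonnegative and homogeneous of degree zero. It satisfies $\Delta\theta=-|S|^2\theta$ on the compact link. So $\theta$ is constant on each component of the link, and $|S|\theta=0$.

If $\theta\equiv0$, the cone is invariant under vertical translations. The origin is then a regular point and the cone is a half-space. Otherwise one component of the link is an equator. Every closed minimal hypersurface of the sphere meets every equator, so there is no other component. $\square$

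**Proposition 4.4.** *Let $2\le d\le7$ and $d<p\le\infty$. Let $u$ be smooth on the ball $B_2\subset\mathbb R^d$, with $\|H\|_{L^p(B_2)}\le M$. Then*
$$|N(x_1)-N(x_2)|\le C(d,p,M)\,|x_1-x_2|^\gamma\qquad(x_1,x_2\in B_1).$$

The exponent $\alpha$ in Step 2 below was identified by Schmidt and Schütt [28] as the threshold for a single boundary in $\mathbb R^d$ with variational curvature in $L^p$. The comparison argument is in the spirit of Beck, Cinti and Seis [7]. The use of Harnack's inequality between neighbouring leaves, in Step 4, goes back to Solomon [29] for minimal foliations.

*Proof.* In Steps 1 to 3 we assume $p<\infty$. Let $E:=\{(x,t):t<u(x)\}$. Suppose that $E\triangle E'\Subset B$, where $B\subset B_2\times\mathbb R$ is a ball of radius $r$. Since $N$ is the outer normal to $E$ and $\operatorname{div}N=-H$, the divergence theorem and Hölder's inequality give

$$P(E;B)-P(E';B)\le\int_{E\triangle E'}|H|\le M(2r)^{1/p}|E\triangle E'|^{1-1/p}.\tag{4.7}$$

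In particular, the left-hand side is at most $CMr^{d+1-d/p}$.

*Step 1: a uniform graphical radius.* There is $r_0=r_0(d,p,M)\le1/8$ such that $|N(X)-N(X')|\le1/8$ whenever $X,X'\in\Sigma$, $X$ lies above $B_1$ and $|X-X'|\le4r_0$.

Otherwise we could find graphs and pairs of points $X_k,X_k'$ that violate this inequality, with $r_k:=|X_k-X_k'|\to0$. Tamanini's theorem applies to the subgraphs, translated by $-X_k$ and dilated by $1/r_k$, with $\sigma=1-d/p$. The limit is a half-space by Lemma 4.3. Along a subsequence, $N(X_k)$ and $N(X_k')$ then converge to the same vector, a contradiction.

Fix $X\in\Sigma$ above $B_1$ and a unit vector $\nu$ with $|\nu-N(X)|\le1/8$. In $B(X,4r_0)$, the function $\chi_E$ is nonincreasing in every unit direction $\xi$ with $\xi\cdot\nu>1/4$. Consider the cylinder of centre $X$, axis $\nu$, radius $r_0$ and half-height $r_0$. In it, $E$ is therefore the subgraph of a smooth function $\varphi$ on the disc $D_{r_0}\subset\nu^\perp$, with $\varphi(0)=0$ and $|\nabla\varphi|\le1/2$.

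*Step 2: regularity along the graph.* We prove that

$$[\nabla\varphi]_{C^{0,\alpha}(D_{r_0/4})}\le C,\qquad\alpha:=\frac{p-d}{p+1}.\tag{4.8}$$

Fix a smooth, uniformly convex function $L$ with bounded Hessian such that $L(\xi)\ge\sqrt{1+|\xi|^2}$, with equality for $|\xi|\le1$. Let $D\subset D_{r_0/2}$ be a disc of radius $r$, and let $\psi$ minimize $\int_DL(\nabla\psi)$ in $\varphi+H_0^1(D)$. By the maximum principle, replacing $\varphi$ by $\psi$ modifies $E$ only inside a ball of radius $2r$. Uniform convexity and (4.7) give
$$\frac1C\int_D|\nabla(\varphi-\psi)|^2\le\int_D\Big(\sqrt{1+|\nabla\varphi|^2}-\sqrt{1+|\nabla\psi|^2}\Big)\le Cr^{1/p}\Big(\int_D|\varphi-\psi|\Big)^{1-1/p}.$$
Set $\eta^2:=r^{-d}\int_D|\nabla(\varphi-\psi)|^2$. By Poincaré's inequality, $\int_D|\varphi-\psi|\le Cr^{d+1}\eta$. Hence $\eta^{1+1/p}\le Cr^{1-d/p}$, that is, $\eta\le Cr^\alpha$.

In particular, the mean of $|\nabla\psi|^2$ on $D$ is bounded. The derivatives of $\psi$ solve a uniformly elliptic equation with coefficients $D^2L(\nabla\psi)$. By the De Giorgi-Nash theorem, these coefficients satisfy uniform interior Hölder bounds at scale $r$. The Schauder estimate then gives, on the concentric disc of radius $r/2$,
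$$r^2|D^2\psi|^2\le Cr^{-d}\int_D|\nabla\psi-\xi|^2\qquad\text{for every }\xi.$$
Let $\mathcal E(s)$ be the root mean square oscillation of $\nabla\varphi$ on the concentric disc of radius $s$. The last two estimates yield
$$\mathcal E(\mu r)\le C\mu\,\mathcal E(r)+C\mu^{-d/2}r^\alpha\qquad(0<\mu\le1/2).$$
Since $\alpha<1$, we can fix $\mu$ with $C\mu\le\mu^\alpha/2$ and iterate. We obtain $\mathcal E(r)\le Cr^\alpha$ for discs centred in $D_{r_0/4}$, and Campanato's criterion gives (4.8).

*Step 3: comparison of two translates.* We may assume that $\ell:=|x_1-x_2|$ is small and that $u(x_1)\ge u(x_2)$. Set
$$E_i:=E-u(x_i)e_{d+1},\qquad X_i:=(x_i,0),\qquad\nu_i:=N(x_i).$$
Then $E_1\subset E_2$, and $\nu_i$ is the outer normal to $E_i$ at $X_i$. By (4.8), for $Z$ within a fixed distance of these points,
$$Z\notin E_1\ \Longrightarrow\ (Z-X_1)\cdot\nu_1\ge-C|Z-X_1|^{1+\alpha},$$
$$Z\in E_2\ \Longrightarrow\ (Z-X_2)\cdot\nu_2\le C|Z-X_2|^{1+\alpha}.$$
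At least one of the two hypotheses always holds. If $\nu_1\ne\nu_2$, take $Z=X_1+s\xi$, where $s=\ell^{1/(1+\alpha)}\ge\ell$ and $\xi=(\nu_2-\nu_1)/|\nu_2-\nu_1|$. Since $\xi\cdot\nu_2=-\xi\cdot\nu_1=|\nu_2-\nu_1|/2$, either conclusion gives
$$|\nu_2-\nu_1|\le C(s^\alpha+\ell/s)\le C\ell^{\alpha/(1+\alpha)}.$$
As $\alpha/(1+\alpha)=\gamma$, this settles the case $p<\infty$.

*Step 4: the case $p=\infty$.* We use the preceding steps with the exponent $2d+1$, for which $\alpha=1/2$. For small $\ell$ they give $|\nu_1-\nu_2|\le1/8$, so we may use the axis $\nu_1$ for both sets. In coordinates centred at $X_1$, the sets $E_1,E_2$ are then locally the subgraphs of functions $\varphi_1\le\varphi_2$ that are bounded in $C^{1,1/2}(D_{r_0/8})$.

The difference $w:=\varphi_2-\varphi_1$ is nonnegative, and $w(0)\le2\ell$. Subtracting the two mean curvature equations gives $|\operatorname{div}(a\nabla w)|\le2M$, where the matrix $a$ is uniformly elliptic and bounded in $C^{0,1/2}$. Harnack's inequality and the interior gradient estimate [19, Ths. 8.17, 8.18 and 8.32] give, for small $r$,
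$$|\nabla w(0)|\le C\Big(\frac1r\sup_{D_r}w+r\Big)\le C\Big(\frac{w(0)}r+r\Big).$$
We choose $r=\sqrt\ell$. The projection $y$ of $X_2$ on $\nu_1^\perp$ satisfies $|y|\le\ell$, so
$$|\nu_2-\nu_1|\le C|\nabla\varphi_2(y)-\nabla\varphi_1(0)|\le C\big(|y|^{1/2}+|\nabla w(0)|\big)\le C\sqrt\ell.\qquad\square$$

## 5. Cheeger sets and denoising

In this section $g$ is Lipschitz. After a translation and a dilation, we assume that $\overline\Omega\subset(0,1)^d$, and we extend $g$ to a periodic Lipschitz function with $g\ge c$. The exterior ball condition is

$$\mathbb R^d\setminus\overline\Omega\ \text{ is a union of open balls of a fixed radius }R>0.\tag{5.1}$$

It holds for convex domains, such as Strang's square, and for $C^{1,1}$ domains. Since Theorem 3.1 allows discontinuous sources, regularity at the boundary can be obtained by placing a sink outside $\Omega$.

**Lemma 5.1.** *Assume (5.1). Let $F\in L^\infty(\Omega)$ be nonnegative, with $\int_AF\le P_g(A)$ for all $A\subset\Omega$ of finite perimeter. Then there is a field $w$ on $\mathbb T^d$ such that $|w|\le g$, $\operatorname{div}w\in L^\infty$, and $\operatorname{div}w=F$ in $\Omega$.*

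*Proof.* Set $\Lambda:=d\|g\|_\infty/R+\|\nabla g\|_\infty$. Let $B$ be a ball of radius $R$ and centre $x_0$, and let $A$ be a bounded set of finite perimeter. Apply the divergence theorem to $g(x)(x-x_0)/R$ on $B$ and on $B\setminus A$. This gives
$$P_g(B)-P_g(B\setminus A)\le\Lambda|A\cap B|.$$
By submodularity, $P_g(A\setminus B)+P_g(B\setminus A)\le P_g(A)+P_g(B)$. Hence $P_g(A\setminus B)\le P_g(A)+\Lambda|A\cap B|$. We remove in succession countably many such balls whose union is $\mathbb R^d\setminus\overline\Omega$. Lower semicontinuity then gives

$$P_g(A\cap\Omega)\le P_g(A)+\Lambda|A\setminus\Omega|.\tag{5.2}$$

Let $O\subset(0,1)^d$ be an open neighbourhood of $\overline\Omega$. Extend $F$ by $-\Lambda$ on $O\setminus\Omega$. For $A\Subset O$, (5.2) gives $\int_AF\le P_g(A)$. If $|O\setminus\Omega|$ is small enough, the isoperimetric inequality also gives
$$-\int_AF\le\Lambda|O\setminus\Omega|^{1/d}|A|^{1-1/d}\le P_g(A).$$
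By the coarea formula, $|\int F\varphi|\le\int g|\nabla\varphi|$ for all $\varphi\in C_c^\infty(O)$. The Hahn-Banach theorem now provides a solution of (1.3) in $O$. We multiply it by a function of $C_c^\infty(O,[0,1])$ equal to $1$ on $\overline\Omega$. $\square$

**Theorem 5.2.** *Let $\Omega$, $f$ and $g$ be as in (1.1), with $g$ Lipschitz.*

*(i) If $d\le7$, there is a maximal flow in $C^{0,1/2}_{\rm loc}(\Omega)$.*

*(ii) If (5.1) holds, then in every dimension there is a maximal flow that extends to a field satisfying Theorem 3.1 (i). In particular, it belongs to $W^{s,4}(\Omega)$ for all $s<1/2$.*

*(iii) If (5.1) holds and $d\le7$, there is a maximal flow $v\in C^{0,1/2}(\overline\Omega)$ with the following two properties. A set $A\subset\Omega$ of finite perimeter and positive measure is a Cheeger set if and only if $v=g\,n_A$ on $\partial^*A$. The set $\{x\in\overline\Omega:|v|=g\}$ is the closure $\Gamma$ of the union of the reduced boundaries of all Cheeger sets.*

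*Proof.* For (i), repeat the construction of Section 3, taking for $v_0$ a maximal flow extended by zero. On each compact subset of $\Omega$, formula (3.2) holds for large $k$ with $F=h(\Omega)f$, and it bounds $H_k$ uniformly. Proposition 4.4 is local, so after rescaling it gives the claim.

For (ii), apply Lemma 5.1 to $F=h(\Omega)f$, and then Theorem 3.1 with $p=\infty$ and source $\operatorname{div}w$. If $d\le7$, the resulting field is of class $C^{0,1/2}$ on the torus and has bounded divergence. For any such maximal flow, (2.1) gives the characterization in (iii), and hence $|v|=g$ on $\Gamma$.

It remains to arrange that $|v|<g$ off $\Gamma$. Let $x_0\in\overline\Omega\setminus\Gamma$. Take a smooth $\zeta\ge0$ with $\zeta(x_0)>0$, supported in a small ball whose closure misses $\Gamma$. We claim that the Cheeger constant for the weight $g_\eta:=g-\eta\zeta$ equals $h(\Omega)$ when $\eta>0$ is small.

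If not, it is strictly smaller along a sequence $\eta\to0$. The corresponding Cheeger sets $A_\eta$ must then have reduced boundary points in $\operatorname{supp}\zeta$. By their minimality and (5.2),
$$P_{g_\eta}(A_\eta)\le P_{g_\eta}(A)+C|A\triangle A_\eta|$$
for all bounded $A$, with $C$ independent of $\eta$. The standard density estimates follow: both $A_\eta$ and its complement fill a fixed fraction of every small ball centred on $\partial^*A_\eta$. A subsequence of $(A_\eta)$ therefore converges in $L^1$ to a Cheeger set whose reduced boundary accumulates at a point of $\operatorname{supp}\zeta$. This contradicts the choice of $\zeta$.

Applying the construction of (ii) to $g_\eta$, we get a $C^{0,1/2}$ maximal flow with $|v|<g$ near $x_0$. Countably many such neighbourhoods cover $\overline\Omega\setminus\Gamma$. As in [17], we take a convex combination of the corresponding fields with positive coefficients. If these decrease fast enough, the series converges in $C^{0,1/2}$ and its divergence converges in $L^\infty$. $\square$

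The same argument applies to the projections used in [12]. Let $u_\varepsilon$ be the projection of $1/\varepsilon$, in $L^2(f\,\mathrm dx)$, onto
$$K:=\Big\{u\in L^2(\Omega):\int_{\mathbb R^d}g\,\mathrm d|Du|\le1\Big\},$$
where functions are extended by zero, and suppose $1/\varepsilon\notin K$. Truncation gives $0\le u_\varepsilon\le1/\varepsilon$. By the projection inequality, a positive multiple $F$ of $f(1/\varepsilon-u_\varepsilon)$ satisfies $\int Fu\le1=\int Fu_\varepsilon$ for all $u\in K$. If (5.1) holds and $d\le7$, Lemma 5.1 and Theorem 3.1 give a flow $v_\varepsilon\in C^{0,1/2}(\overline\Omega)$ with source $F$. An integration by parts then shows that $g\,Du_\varepsilon=-v_\varepsilon|Du_\varepsilon|$ as measures.

**Theorem 5.3.** *Let $d\ge2$ and $u_0\in L^p(Q)$, with $2\le p\le\infty$. Then (2.2) has a dual solution $z$ whose extension by reflection satisfies the estimates of Theorem 3.1 (i). If $d\le7$ and $p>d$, it also belongs to $C^{0,\gamma}(\overline Q)$.*

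*Proof.* Reflecting a solution of (2.3) across the faces of $Q$ gives a flow on the torus of side $2$, with $g=1$. Its source $F$ is the even extension of $(u-u_0)/\lambda\in L^p$. We apply Theorem 3.1, after scaling, and average the resulting flow over the group generated by the coordinate reflections. The average $z$ is a flow with the same estimates.

Now test with the even extension of any $\varphi\in C^\infty(\overline Q)$. By symmetry, $\int_Qz\cdot\nabla\varphi=-\int_QF\varphi$. So $z$ satisfies (2.3). $\square$

## 6. Examples

In all the examples $g=1$. The first two rest on the following remark. Let $z$ be a flow and $U$ a Lipschitz function on $\mathbb T^d$ such that $z\cdot\nabla U=|\nabla U|$. Every flow $v$ with the same source satisfies $\int v\cdot\nabla U=\int|\nabla U|$. Hence $v=z$ almost everywhere on $\{\nabla U\ne0\}$.

Let $U_0(x_d)$ be periodic, with slope $1$ on $[-1/8,1/8]$, slope $-1$ on $[3/8,5/8]$ and slope $0$ elsewhere. Let $b(x_d)$ be smooth and periodic, with $|b|\le1$, $bU_0'=|U_0'|$ and $b(-1/4)=0$. Fix a nonzero $\Phi\in C_c^\infty((0,1)^{d-1}\times(0,1/2))$ with $|\nabla\Phi|\le1/2$.

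Consider disjoint cells $a+(0,r)^{d-1}\times(0,\varepsilon)$, with $\varepsilon\le r$, contained in $(0,1)^{d-1}\times(0,1/8)$. On each cell, writing $x=(x',x_d)$, set
$$U=U_0+\varepsilon\,\Phi\Big(\frac{x'-a'}r,\frac{x_d-a_d}\varepsilon\Big),\qquad z=\frac{\nabla U}{|\nabla U|}.$$
Elsewhere set $U=U_0$ and $z=b\,e_d$. On a cell,

$$|\operatorname{div}z|=\frac{\big||\nabla U|^2\Delta U-\nabla U\cdot D^2U\,\nabla U\big|}{|\nabla U|^3}\le C\frac\varepsilon{r^2},\tag{6.1}$$

because the term $(\partial_dU)^2\partial_{dd}U$ cancels. The horizontal part of $z$ has size comparable to $\varepsilon/r$ on a fixed fraction of the lower half of the cell, and it vanishes on the upper half. If the bounds (6.1) are integrable over the union of the cells, approximation by finitely many cells shows that the pointwise divergence $F$ of $z$ is also its distributional divergence.

**The Hölder exponent.** Let $p>d$ and $\alpha=(p-d)/(p+1)$, with $\alpha=1$ if $p=\infty$. For each large $k$, take one cell with $r_k=2^{-k}$ and $\varepsilon_k=r_k^{1+\alpha}/k$. If $p=\infty$, then $F$ is bounded. Otherwise
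$$\int|F|^p\le C+C\sum_k\varepsilon_k^{p+1}r_k^{d-1-2p}=C+C\sum_kk^{-p-1}<\infty.$$
Every flow oscillates by at least $\varepsilon_k/(Cr_k)$ over a distance $\varepsilon_k$. Since $\log(\varepsilon_k/r_k)/\log\varepsilon_k\to\gamma$, no flow is Hölder continuous with an exponent larger than $\gamma$.

**The exponents $1/2$ and $4$.** For each large $k$, tile the layer $2^{-k-1}<x_d<2^{-k}$ by cells with $\varepsilon_k=4^{-k^2}$ and $r_k=2^{-k^2}/M_k$, where $M_k\le2^k$ is a positive integer. Then $|F|\le CM_k^2$ on this layer. With $y_k=\varepsilon_ke_d/2$, every flow satisfies
$$\|\delta_{y_k}v\|_{L^q}\ge C^{-1}M_k2^{-k/q}|y_k|^{1/2}.$$

For $M_k=1$, the source is bounded, and no flow satisfies $\|\delta_yv\|_{L^1}=O(|y|^s)$ with $s>1/2$. In particular, no flow has bounded variation.

For $M_k=\lceil2^{k/4}/k\rceil$, the source is in $L^2$, and (1.4) fails for every flow and every $q>4$.

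In all these cases $z$ is tangent to the boundary of the cube $(0,1)^{d-1}\times(-1/4,3/4)$. On that cube, $U$ solves (2.2) with $u_0=U-\lambda F$, and the opening remark applies to all dual solutions. So the exponents of Theorem 5.3 are optimal too.

**The dimension.** The obstruction is the one known for calibrations (see [24]). The Simons cone in $\mathbb R^8$ belongs to a foliation by minimal hypersurfaces [9]. The unit normal of this foliation is divergence free and continuous away from the origin.

Take $A\subset\mathbb T^8$ that coincides with one side of the cone near $0$ and has a smooth boundary elsewhere. With a cutoff, join the normal of the foliation to a smooth extension of $n_A$ of norm at most $1$. This gives a flow with a bounded source $F$ such that $\int_AF=P(A)$. A continuous flow with this source would equal $n_A$ on $\partial A\setminus\{0\}$, which has no limit at $0$. Products with $\mathbb T^{d-8}$ cover all $d\ge8$.

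**The boundary.** The exponent in Theorem 5.2 (iii) is optimal even for smooth data. Let $\Omega\subset\mathbb R^2$ be smooth, bounded and convex, with
$$(-4,4)\times(-1,1)\subset\Omega\subset\mathbb R\times(-1,1).$$
Let $a$ be smooth, with $0\le a'\le2$ and $a(x)=\pm1$ for $\pm x\ge1$. Set
$$f=1+\frac\pi4a'(x),\qquad\beta(y)=\int_0^y\Big(\sqrt{1-s^2}-\frac\pi4\Big)\mathrm ds,\qquad v=\Big(a(x)\sqrt{1-y^2},\ y-a'(x)\beta(y)\Big).$$
Then $\operatorname{div}v=f$ and $\beta(\pm1)=0$. Since $0\le\beta(y)/y\le1/4$, we also have $|v|\le1$.

For $1\le t\le3$, the field $v$ is the outer normal along the boundary of the stadium $\{|y|<1,\ |x|<t+\sqrt{1-y^2}\}$. Thus $h(\Omega)=1$, and all these stadiums are Cheeger sets. Every maximal flow in $C^0(\overline\Omega)$ must therefore equal $(\sqrt{1-y^2},y)$ on $[2,3]\times[-1,1]$, where its Hölder exponent is exactly $1/2$.
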